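# How much clipping does the moderately clipped LASSO need in Poisson regression with strong signals?

Claude

*Autonomous unpublished manuscript*

## Abstract

The moderately clipped LASSO (MCL) penalty has slope $\lambda$ at the origin and slope $\gamma$ for large coefficients. We determine how large $\lambda/\gamma$ must be in high-dimensional Poisson regression with Gaussian predictive variables and a strong signal. For $n$ samples and $p$ independent standardized variables, of which $q$ are relevant, the critical ratio is

$$\left\{2\log p\left(1-\frac{\|\beta^*\|_1^2}{q\|\beta^*\|_2^2}\right)\left(\frac{\|\beta^*\|_2}{\sqrt{2\log(n/q)}}-1\right)\right\}^{1/2}.$$

Over an explicit range of tuning parameters, the oracle LASSO is the only stationary point in $\mathbb R^p$ above this ratio, and every stationary point selects an irrelevant variable below it. The result covers coefficients of constant size when $n\ge q^2$, although the Fisher information is then exponential in $q$. We also treat correlated variables and show that the customary concavity parameters $a\ge1$ destroy the oracle property.

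**Keywords:** leverage, moderately clipped LASSO, oracle property, Poisson regression, sharp threshold

## 1. Introduction

A sparse penalty determines both which variables enter a model and how much their coefficients are shrunk. The LASSO (Tibshirani, 1996) uses one slope for both purposes, while the minimax concave penalty (MCP) (Zhang, 2010) leaves large coefficients unshrunk. The moderately clipped LASSO (MCL) (Kwon *et al.*, 2015) uses a slope $\lambda$ for selection and a smaller slope $\gamma$ for shrinkage; see also Fan and Lv (2014). Lee *et al.* (2020) studied it in generalized linear models with bounded Fisher information. Their target is the oracle LASSO, which is the LASSO fitted to the relevant variables.

Their Poisson experiments have a curious feature. For $n=300$ and their largest $\gamma$, strengthening the signal raises the average number of false selections from 3.25 to 9.27 (their Table 3). In the linear model that number moves from 0.04 to 0.03 (their Table 1). This suggests a question: does a stronger signal require more clipping, and exactly how much?

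Existing theory does not answer it. Wainwright (2009) found the sharp threshold for the LASSO in the Gaussian linear model, and Jia *et al.* (2013) studied Poisson-like noise with an identity link. For general likelihoods, Fan and Lv (2011) and Li *et al.* (2015) gave sufficient conditions that include a weighted irrepresentable condition. The condition of Fan and Lv (2011) already contains the ratio of two slopes of the penalty, but it is assumed, along with a bound on weighted Gram matrices that fails for strong signals. Loh and Wainwright (2017) proved uniqueness of the stationary point in an $\ell_1$ ball under restricted strong convexity. Lerasle and Roche (2026) studied the effect of signal strength on the unpenalized estimator in Poisson regression with Gaussian design.

In this paper, we find the critical value of $\lambda$ as a function of $\gamma$, with its exact constant. We then prove that the same value decides whether the oracle LASSO is the only stationary point, with no restriction on the parameter space. The relevant quantity turns out to be the average squared leverage. The leverages concentrate on the observations with the largest counts, much as Gibbs weights do in the random energy model (Derrida, 1981).

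Section 2 defines the estimator and the critical level. Section 3 states the theorems, Section 4 gives examples, and Section 5 discusses limitations. The conditions and proofs are in the Appendix.

## 2. Moderately clipped LASSO for Poisson regression

### 2.1. Definition

Let $(x_i,y_i)$, $i\le n$, be independent, with $x_i\sim N_p(0,\Sigma)$ and $y_i\mid x_i\sim\mathrm{Poisson}(\exp(x_i^T\beta^*))$. The MCL maximizes

$$Q_{\lambda,\gamma}(\beta)=L(\beta)-\sum_{j=1}^pJ(|\beta_j|),\qquad L(\beta)=\frac1n\sum_{i=1}^n\left(y_ix_i^T\beta-e^{x_i^T\beta}\right),$$

where $J(0)=0$ and $J'(t)=\max(\lambda-t/a,\gamma)$ for $\lambda\ge\gamma\ge0$. The usual definition requires $a>1$. We allow every $a>0$, for the reason given in Corollary 1.

Let $S=\nabla L$. We call $\beta$ *stationary* if $S_j(\beta)=J'(|\beta_j|)\,\mathrm{sign}(\beta_j)$ when $\beta_j\ne0$, and $|S_j(\beta)|\le\lambda$ when $\beta_j=0$. Every local maximizer is stationary.

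Let $\mathcal A$ be the support of $\beta^*$, $q=|\mathcal A|$, $s=\mathrm{sign}(\beta^*_{\mathcal A})$ and $m^*=\min_{j\in\mathcal A}|\beta_j^*|$. The oracle LASSO $\hat\beta^{oL,\gamma}$ maximizes $L(\beta)-\gamma\|\beta\|_1$ over vectors supported on $\mathcal A$. Unmarked norms are Euclidean or operator norms.

### 2.2. The critical level

We measure the strength and the unevenness of the signal by

$$B=(\beta^{*T}\Sigma\beta^*)^{1/2},\qquad \theta=\frac{B}{\sqrt{2\log(n/q)}},\qquad \omega^2=\frac1q\left(s^T\Sigma_{\mathcal A}^{-1}s-\frac{\|\beta^*\|_1^2}{B^2}\right).$$

The signal is *strong* if $\theta>1$. Put $R_k=\exp\{B\sqrt{2\log(n/k)}\}$ and $R=R_q=(n/q)^{2\theta}$. On a logarithmic scale, $R_k$ is the size of the $k$th largest count.

Let $\tilde x=x_{\mathcal A^c}-\Sigma_{\mathcal A^c\mathcal A}\Sigma_{\mathcal A}^{-1}x_{\mathcal A}$ for $x\sim N_p(0,\Sigma)$, and let $\Xi=E\|\tilde x\|_\infty$. Under our conditions $\Xi\asymp\sqrt{\log p}$, by the Gaussian maximal inequality and Sudakov's inequality. With $y_{(q)}$ the $q$th largest count, define

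$$\lambda_*=\Xi\left\{K_\theta\frac{q\,y_{(q)}}{n^2}+(\theta-1)\omega^2\gamma^2\right\}^{1/2},\qquad K_\theta=\left\{\frac{\pi/\theta}{\sin(\pi/\theta)}\right\}^{\theta}.\tag{2.1}$$

The first term comes from the Poisson noise and the second from shrinkage. When the second dominates, $\lambda_*/\gamma$ is asymptotic to

$$\kappa_*=\Xi\,\omega\sqrt{\theta-1}.$$

## 3. Asymptotic properties

Conditions (C1)–(C3) in Appendix A concern the model. Condition (C4) keeps the oracle LASSO consistent, and (C5) gives the tuning range for the global result. Throughout, $\delta\in(0,1)$ is an arbitrary fixed number.

**Theorem 1.** *(Local optimality) Under (C1)–(C4),*

$$\max_{j\in\mathcal A}\left|\frac{\hat\beta_j^{oL,\gamma}}{\beta_j^*}-1\right|\to0\qquad\text{and}\qquad\frac1{\lambda_*}\max_{j\in\mathcal A^c}\left|S_j(\hat\beta^{oL,\gamma})\right|\to1$$

*in probability. With probability tending to one, the following hold for all $\lambda\ge\gamma$ and $a>0$.*

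*(i) If $\lambda\ge(1+\delta)\lambda_*$ and $a(\lambda-\gamma)\le(1-\delta)m^*$, the oracle LASSO is a local maximizer of $Q_{\lambda,\gamma}$.*

*(ii) If $\lambda\le(1-\delta)\lambda_*$ or $a(\lambda-\gamma)\ge(1+\delta)m^*$, it is not stationary.*

Since $\kappa_*\to\infty$, no bounded ratio $\lambda/\gamma$ suffices. This is so even for $\Sigma=I$, where the Fisher information between relevant and irrelevant variables is zero. The case $\gamma=0$ gives the exact threshold for the MCP.

**Corollary 1.** *Under (C1)–(C4), with probability tending to one there are no $\lambda\ge\gamma$ and $a\ge1$ for which the oracle LASSO is stationary.*

The concavity must therefore be matched to the curvature of the likelihood, as Breheny and Huang (2011) recommended for logistic regression. Once this is done, $\lambda_*$ is also the global threshold.

**Theorem 2.** *(Global optimality) Under (C1)–(C5), the following hold with probability tending to one.*

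*(i) If $\lambda\ge(1+\delta)\lambda_*$, the oracle LASSO is the only stationary point of $Q_{\lambda,\gamma}$ in $\mathbb R^p$ and is its global maximizer.*

*(ii) If $\lambda\le(1-\delta)\lambda_*$, every stationary point has a nonzero coordinate in $\mathcal A^c$.*

In case (i), any algorithm that converges to a stationary point returns the oracle LASSO, whatever its initial value. The next corollary gives one explicit tuning.

**Corollary 2.** *Assume (C1)–(C3) and $\theta\le\sqrt{n/q}$. Let*

$$\gamma=\sqrt q\,R^{3/5}/n,\qquad\lambda=\kappa\gamma,\qquad a=m^*/(2\lambda),$$

*where $1\le\kappa=O(\kappa_*)$. With probability tending to one, the conclusion of Theorem 2(i) holds if $\kappa\ge(1+\delta)\kappa_*$, and that of Theorem 2(ii) holds if $\kappa\le(1-\delta)\kappa_*$.*

## 4. Examples

### 4.1. Independent variables

For $\Sigma=I$ we have $\Xi\sim\sqrt{2\log p}$, so $\kappa_*$ is asymptotic to the ratio in the abstract.

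If $\theta$ is bounded, Corollary 2 applies with $n=q^{1+c}$ for any fixed $c>0$, and $\kappa_*\asymp\sqrt{\log p}$.

If the nonzero coefficients have constant size, then $B\asymp\sqrt q$. Corollary 2 applies for $q\le\sqrt n$, and $\kappa_*\asymp(q/\log n)^{1/4}\sqrt{\log p}$. Above the threshold, Lemma 3 bounds the estimation error of the MCL by $\exp(-c\sqrt{q\log n})$.

### 4.2. The autoregressive design

Lee *et al.* (2020) use $\Sigma_{jk}=0.5^{|j-k|}$ and $\beta_j^*\propto2^{-(j-1)/(q-1)}$ for $j\le q$. With $q=10$, $n=100$ and their stronger Poisson signal, $B\approx2.25$ and $\theta\approx1.05$.

Now let $q$ grow as in (C1), keeping the range of the coefficients fixed. The entries of $\Sigma_{\mathcal A}^{-1}s$ equal $1/3$, except for two that equal $2/3$, and $\|\Sigma_{\mathcal A^c\mathcal A}\Sigma_{\mathcal A}^{-1}s\|_\infty=1/2$. Also $B^2\sim3\|\beta^*\|^2$ and

$$\omega^2\to\frac13\left(1-\frac2{3\log2}\right)>0.$$

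Thus this design satisfies (C2) and (C3).

## 5. Concluding remarks

For strong Poisson signals, the squared clipping ratio required by the MCL grows linearly in the signal strength. Any fixed factor above the critical ratio removes all other stationary points in the tuning range of Theorem 2.

We have not treated $\omega\to0$, or values of $\gamma$ beyond (C4), where the linearization used in the proof may fail. The tuning in Corollary 2 depends on unknown quantities. Some relative errors in the proof decay only logarithmically, so (2.1) should not be read as a numerical prediction for $q=10$.

## Appendix A: Regularity conditions

The constants $\epsilon\in(0,1/2)$ and $M\ge1$ are fixed, and the tuning parameters in (C4) and (C5) are deterministic sequences.

**(C1)** $n^\epsilon\le q\le n^{1-\epsilon}$, $p\ge n$ and $\log p=n^{o(1)}$.

**(C2)** The eigenvalues of $\Sigma$ lie in $[1/M,M]$, $\|\Sigma_{\mathcal A}^{-1}s\|_\infty\le M$ and $\|\Sigma_{\mathcal A^c\mathcal A}\Sigma_{\mathcal A}^{-1}s\|_\infty\le M$.

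**(C3)** $\theta\ge1+\epsilon$, $\omega\ge\epsilon$, and $1/(M\sqrt q)\le|\beta_j^*|\le M$ for $j\in\mathcal A$.

**(C4)** $0\le n\gamma\le\sqrt q\,R^{1-\epsilon}$.

**(C5)** $a(\lambda-\gamma)\le(1-\epsilon)m^*$, and there is an integer $k\le n^{1-\epsilon}$ such that $(\lambda/\gamma)^2q\log p=o(k)$,

$$\sqrt k\,R_k^{1/2+\epsilon}\le n\gamma\le n\lambda\le\sqrt k\,R_k^{1-\epsilon},\qquad a\ge\frac{n}{kR_k^{1-\epsilon}}.$$

**Remark 1.** All conditions remain true when $\epsilon$ is decreased. Condition (C2) does not require the irrepresentable constant to be below one. For $\Sigma=I$, the bound on $\omega$ says that the nonzero coefficients are not nearly equal in absolute value. In (C5), $kR_k$ is roughly the information left after the $k$ largest counts are discarded.

## Appendix B: Proofs

Constants $c,C>0$ depend only on $\epsilon$ and $M$. Assertions hold with probability tending to one, uniformly over the indices and vectors named in them. We write $F\sim F'$ if $F/F'\to1$, $F\asymp F'$ if $c\le F/F'\le C$, and

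$$F\lesssim F'\quad\text{if}\quad F\le R^{o(1)}F'.$$

Since $\log R\ge2\epsilon\theta\log n$, each of $\log p$, $\theta$, $B$ and $e^{C\sqrt{\log n}}$ is $R^{o(1)}$. Conditions (C1)–(C3) give $\theta\le C\sqrt{q/\log n}$ and $1\le K_\theta\le C$. Hence

$$d=\left\lceil\frac q{4\theta}+20\sqrt{q\log n}\right\rceil\quad\text{satisfies}\quad d\asymp\frac q\theta,\quad d\le\frac q2 .$$

Let $u=\beta^*/B$ and $z_i=x_i^Tu$, and relabel the observations so that $z_1>\dots>z_n$. Then $x_i=z_i\Sigma u+\bar x_i$, where the $\bar x_i$ are i.i.d. centered Gaussian vectors independent of $(z,y)$. Put

$$w_i=e^{Bz_i},\qquad W=\mathrm{diag}(w_i),\qquad\xi_i=y_i-w_i,\qquad\nu_i=\log(y_i/w_i)\in[-\infty,\infty).$$

Gaussian and Poisson tail bounds give

$$|z_i|\le2\sqrt{\log n},\quad\|x_{i,\mathcal A}\|\le C\sqrt q,\quad\|x_i\|_\infty\le C\sqrt{\log p},\quad|\xi_i|\le C(1+\sqrt{w_i})\log n.\tag{B.1}$$

We call a deterministic sequence $k$ *admissible* if $q/2\le k\le n^{1-\epsilon/3}$. For such $k$, $\log R_k\asymp\log R$.

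**Lemma 1.** *Under (C1)–(C3), the following hold.*

*(a) For admissible $k$, $z_k\sim\sqrt{2\log(n/k)}$, $w_k=R_kR^{o(1)}$ and $\sum_{i>k}w_i\le Ckw_k/\theta$.*

*(b) $w_{q\pm d}\asymp w_q$, $\sum_{i>q-d}w_i\le Cdw_q$ and $\sum_{i\le q+d}w_i^{-1}\le Cd/w_q$.*

*(c) Let $\ell_i(t)=tw_i/(w_q+tw_i)$. Uniformly for $t$ in compact subsets of $(0,\infty)$,*

$$\sum_i\ell_i(t)=q(K_\theta t)^{1/\theta}+o\left(\frac q\theta\right),\qquad\sum_i\ell_i(t)\{1-\ell_i(t)\}=\frac q\theta\left\{(K_\theta t)^{1/\theta}+o(1)\right\}.$$

**Proof of Lemma 1:** Let $\bar\Phi$ be the standard normal survival function. We may write $\bar\Phi(z_i)=E_i/E_{n+1}$, where the $E_i$ are partial sums of independent standard exponentials. Bernstein's inequality gives

$$|E_i-E_j-(i-j)|\le|i-j|/\log n+C\log^2n,\qquad0\le i,j\le n+1.$$

This proves the first two claims of (a). For fixed $K$ and all $i\ge k/K$, it also gives

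$$\log(E_i/E_k)=(1+o(1))\log(i/k)+o(1/\theta).$$

The left side is the integral of the normal hazard rate from $z_i$ to $z_k$. The hazard rate is increasing and is asymptotic to its argument at infinity. Therefore, with $\theta'=(1+\theta)/2$,

$$\log(w_i/w_q)=-(1+o(1))\theta\log(i/q)+o(1),\qquad q/K\le i\le Kq,\tag{B.2}$$

$$\log(w_i/w_k)\le1-\theta'\log(i/k),\qquad i\ge k.\tag{B.3}$$

Summing (B.3) completes (a). The first two claims of (b) follow from (B.2) and (a). The third follows from $w_{q+d}\asymp w_q$ and

$$\sum_{i\le q}w_i^{-1}\le2\sum_{q/2\le i\le q}w_i^{-1}\le\frac C{w_q}\sum_{i\le q}(i/q)^{\theta/2}\le\frac{Cq}{\theta w_q}.$$

For (c), let $N(x)=\#\{i:w_i>w_qe^x\}$ and $\psi(x)=e^x/(1+e^x)^2$. The two sums equal

$$\int N(x)\psi(x+\log t)\,dx\qquad\text{and}\qquad\int N(x)\psi'(x+\log t)\,dx.$$

By (B.2), $(\theta/q)|N(x)-qe^{-x/\theta}|\to0$ for each $x$. For $x\ge0$, (B.2) with $K=2$ gives $0\le q-N(x)\le Cq(1+x)/\theta$. For $x<0$, (B.3) gives $q\le N(x)\le qe^{(1+|x|)/\theta'}$. Consequently,

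$$\frac\theta q\,|N(x)-qe^{-x/\theta}|\le C(1+|x|)e^{|x|/(1+\epsilon/2)}.$$

Both $\psi(x)$ and $|\psi'(x)|$ are at most $e^{-|x|}$. By dominated convergence, replacing $N(x)$ by $qe^{-x/\theta}$ changes each integral by $o(q/\theta)$. Euler's reflection formula gives $\int e^{-x/\theta}\psi(x)\,dx=K_\theta^{1/\theta}$. This evaluates the first integral, and integration by parts evaluates the second. □

The next lemma uses the small-ball method (Mendelson, 2015).

**Lemma 2.** *Assume (C1)–(C3). Let $k\le n^{1-\epsilon/2}$ and $\chi\ge\sqrt q$ satisfy $\chi^2\log p=o(k)$, and put $\mathcal C=\{b:\|b\|_1\le\chi\|b\|\}$. For $0\le l\le n$, define*

$$D_l(h,b)=\sum_{i>k,\ i\ne l}w_ie^{x_i^Th}\left(e^{x_i^Tb}-1\right)x_i^Tb\ \ge0.$$

*For all $l$ and all $h,b\in\mathcal C$ with $\|h\|\le1$,*

$$D_l(h,b)\gtrsim kR_k\|b\|\min(\|b\|,1).\tag{B.4}$$

*For all $l$ and all $h\in\mathbb R^p$,*

$$\sum_{i\ne l}x_i^Th\left(w_ie^{x_i^Th}-y_i\right)\ge D_l(0,h)-R^{o(1)}\left(k+\sqrt{kR_k}\,\|h\|_1\right).\tag{B.5}$$

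**Proof of Lemma 2:** Condition on $z$ and consider $k<i\le2k$, for which $z_i\ge1$. For a unit vector $b$, the variable $x_i^Tb$ is normal with second moment between $1/M$ and $C\log n$. For independent random signs $\varepsilon_i$, we have $E\|\sum_i\varepsilon_ix_i\|_\infty\le C\sqrt{k\log p}$. If $f$ has a bounded Lipschitz constant, symmetrization and contraction therefore give

$$E\sup_{b\in\mathcal C,\,\|b\|\le1}\left|\sum_{k<i\le2k}\{f(x_i^Tb)-Ef(x_i^Tb)\}\right|=O\left(\chi\sqrt{k\log p}\right)=o(k).$$

Apply this to piecewise linear approximations of indicator functions. Uniformly in $b$ and $h$, at least $0.8k$ of these indices satisfy $|x_i^Tb|\ge c\|b\|$, and at least $0.8k$ satisfy $|x_i^Th|\le C\sqrt{\log n}$. At least $k/2$ indices other than $l$ satisfy both. Now (B.4) follows from $w_{2k}\gtrsim R_k$ and $t(e^t-1)\ge|t|\min(|t|,1)/2$.

For $i\le k$, (B.1) and Lemma 1(a) give $|\nu_i|\lesssim w_i^{-1/2}$. The function $t\mapsto t(w_ie^t-y_i)$ is negative only between $0$ and $\nu_i$, so it is at least $-|\nu_i\xi_i|\ge-R^{o(1)}$. The terms with $i>k$ in (B.5) sum to

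$$D_l(0,h)-h^T\sum_{i>k,\,i\ne l}\xi_ix_i .$$

By Lemma 1(a) and Markov's inequality, both $\sum_{i>k}\xi_i^2$ and $(\sum_{i>k}\xi_iz_i)^2$ are $\lesssim kR_k$. Given $(z,y)$, the vector $\sum_{i>k}\xi_i\bar x_i$ is Gaussian with coordinate variances at most $M\sum_{i>k}\xi_i^2$. Hence $\|\sum_{i>k}\xi_ix_i\|_\infty\lesssim\sqrt{kR_k}$. By (B.1), each single term of this sum obeys the same bound. This proves (B.5). □

We now choose coordinates on $\mathcal A$. Let $\Psi$ be a $q\times q$ matrix with $\Psi^T\Sigma_{\mathcal A}\Psi=I$ whose first two columns are $u_{\mathcal A}$ and

$$u'=\frac{\Sigma_{\mathcal A}^{-1}s-s_0u_{\mathcal A}}{\omega\sqrt q},\qquad s_0=s^Tu_{\mathcal A}\in[0,C\sqrt q].$$

If $X$ is the $n\times q$ design matrix of the relevant variables, then

$$X\Psi=(z,G),\qquad\Psi^Ts=(s_0,\omega\sqrt q,0,\dots,0)^T,\tag{B.6}$$

where $G$ is an $n\times(q-1)$ standard Gaussian matrix independent of $(z,y)$.

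The next two proofs use leave-one-out arguments, in the manner of El Karoui *et al.* (2013) and Silverstein and Bai (1995).

**Lemma 3.** *Assume (C1)–(C4), and put $\rho=R^{-1/2}+n\gamma/(\sqrt qR)\le2R^{-\epsilon}$. The oracle LASSO exists, is unique, and satisfies $S_{\mathcal A}(\hat\beta^{oL,\gamma})=\gamma s$. Its error $\hat h=\hat\beta^{oL,\gamma}-\beta^*$ satisfies*

$$\|\hat h\|\lesssim\rho,\qquad\max_i|x_i^T\hat h|\lesssim\rho,\qquad\max_{j\in\mathcal A}|\hat h_j/\beta_j^*|\lesssim\rho.$$

**Proof of Lemma 3:** For $h$ supported on $\mathcal A$ and $0\le l\le n$, consider the strictly convex functions

$$F_l(h)=\sum_{i\ne l}\left(w_ie^{x_i^Th}-y_ix_i^Th\right)+n\gamma s^Th_{\mathcal A}.$$

Apply Lemma 2 with $\chi=\sqrt q$ and $k=\lceil q\log^2p\rceil$, for which $kR_k=qR^{1+o(1)}$. For $\|h\|\le1$,

$$h^T\nabla F_l(h)\ge qR^{1-o(1)}\|h\|^2-qR^{o(1)}\left(1+\sqrt R\,\|h\|\right)-n\gamma\sqrt q\,\|h\|.$$

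This is positive on the sphere of radius $R^\eta\rho$ for each fixed $\eta\in(0,\epsilon)$. Thus each $F_l$ has a unique minimizer $h^{(l)}$, and $\|h^{(l)}\|\lesssim\rho$. Set $h^{(l)}=0$ on the event that no unique minimizer exists, and write $\hat h=h^{(0)}$.

Given $(z,y)$, the vector $h^{(l)}$ is independent of $\bar x_l$. A union bound gives $|x_l^Th^{(l)}|\lesssim\rho$ for all $l\ge1$. Let $r_l=y_l-w_le^{x_l^T\hat h}$ and $b=\hat h-h^{(l)}$. The two first-order conditions and (B.4) give

$$r_l\,x_l^Tb=b^T\{\nabla F_l(\hat h)-\nabla F_l(h^{(l)})\}\ge D_l(h^{(l)},b)\gtrsim qR\|b\|^2.\tag{B.7}$$

In particular $r_l\,x_l^Tb\ge0$, so $x_l^T\hat h$ lies between $x_l^Th^{(l)}$ and $\nu_l$. For $l\le q$ we have $|\nu_l|\lesssim R^{-1/2}$, and hence $|x_l^T\hat h|\lesssim\rho$. For $l>q$ the same fact gives

$$|r_l|\le\left|y_l-w_le^{x_l^Th^{(l)}}\right|\lesssim R\rho.$$

Then (B.1) and (B.7) give $\|b\|\lesssim\rho/\sqrt q$, and again $|x_l^T\hat h|\lesssim\rho$.

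By (B.6), the last $q-2$ coordinates of $\Psi^{-1}\hat h_{\mathcal A}$ have a rotation invariant law. Concentration on the sphere gives

$$|\hat h_j|\le C\|\hat h\|\left(|u_j|+|u'_j|+\sqrt{(\log n)/q}\right),\qquad j\in\mathcal A.$$

By (C2) and (C3), $|u_j'|\le C(q^{-1/2}+|u_j|)$ and $q^{-1/2}\le M|\beta_j^*|$. Hence $|\hat h_j|\lesssim\rho|\beta_j^*|$, and $\beta^*+\hat h$ has signs $s$ on $\mathcal A$. It therefore satisfies the optimality conditions of the strictly concave problem defining the oracle LASSO. □

**Lemma 4.** *Assume (C1)–(C3). Let*

$$V=W-WX(X^TWX)^{-1}X^TW,\qquad v=WX(X^TWX)^{-1}s.$$

*Then*

$$\mathrm{tr}\,V\sim K_\theta qw_q,\qquad\|v\|^2\sim(\theta-1)\omega^2,\qquad\|V\|\le C\theta w_q,\qquad\|WX(X^TWX)^{-1}\|\lesssim q^{-1/2}.$$

**Proof of Lemma 4:** Condition on $z$ and write $w=w_q$. Let $g_i^T$ be the rows of $G$, and put

$$H=G^TWG,\qquad H_i=H-w_ig_ig_i^T,\qquad U=WGH^{-1},\qquad V_0=W-UG^TW.$$

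We use the inequality of Gordon (1988), in the form given by Thrampoulidis *et al.* (2015). If $Z$ is a standard Gaussian matrix, $f,f'$ are independent standard Gaussian vectors, and $\mathcal U,\mathcal V$ are compact sets of unit vectors, then

$$\mathbf P\left(\min_{b\in\mathcal U}\max_{\alpha\in\mathcal V}\alpha^TZb<t\right)\le2\,\mathbf P\left(\max_{\alpha\in\mathcal V}f^T\alpha-\max_{b\in\mathcal U}f'^Tb\le t\right).\tag{B.8}$$

*Step 1: the smallest eigenvalue.* Fix $i$ and let $\mathcal I=\{1,\dots,q+d\}\setminus\{i\}$. Take $Z=G$, let $\mathcal U$ be the unit sphere, and let $\mathcal V$ consist of the unit vectors supported on $\mathcal I$ with $\alpha^TW^{-1}\alpha\le C_1d/(qw)$.

For large $C_1$, Lemma 1(b) and Gaussian concentration show that $f_{\mathcal I}/\|f_{\mathcal I}\|\in\mathcal V$ with probability $1-o(1/n)$. The difference $\|f_{\mathcal I}\|-\|f'\|$ has mean at least $0.4d/\sqrt q$ and is $\sqrt2$-Lipschitz. It thus exceeds $d/(5\sqrt q)$ except with probability $\exp\{-d^2/(100q)\}\le n^{-4}$.

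For $\alpha\in\mathcal V$, the Cauchy–Schwarz inequality gives $(\alpha^TGb)^2\le(\alpha^TW^{-1}\alpha)(b^TH_ib)$. By (B.8) and a union bound,

$$\|H^{-1}\|\le\max_i\|H_i^{-1}\|\le\frac{C\theta}{qw}.\tag{B.9}$$

*Step 2: a norm inequality.* Take $Z=G^T$, let $\mathcal V$ be the unit sphere of $\mathbb R^{q-1}$, and let $\mathcal U$ consist of the unit vectors $\alpha\in\mathbb R^n$ with $\alpha^TW^{-1}\alpha\le c_1d/(qw)$. For $\alpha\in\mathcal U$,

$$f'^T\alpha\le\Big(\sum_{i\le q-d}f_i'^2\Big)^{1/2}+\Big(\frac{c_1d}{qw}\sum_{i>q-d}w_if_i'^2\Big)^{1/2}\le\sqrt{q-d}+C\sqrt{c_1}\,\frac d{\sqrt q}+O_p(1).$$

Also $\|f\|=\sqrt q+O_p(1)$ and $d/\sqrt q\to\infty$. For small $c_1$, (B.8) gives $\|G^T\alpha\|\ge d/(5\sqrt q)$ on $\mathcal U$. Considering unit vectors inside and outside $\mathcal U$ separately, we obtain

$$\|\alpha\|^2\le C\left(\frac{\theta^2}q\|G^T\alpha\|^2+\theta w\,\alpha^TW^{-1}\alpha\right)\qquad\text{for all }\alpha\in\mathbb R^n.\tag{B.10}$$

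Since $G^TV_0=0$ and $V_0W^{-1}V_0=V_0$, this gives $V_0^2\preceq C\theta wV_0$. Also $G^TU=I$ and $U^TW^{-1}U=H^{-1}$. Therefore

$$\|V_0\|\le C\theta w,\qquad\|U\|^2\le C\theta^2/q=o(1).\tag{B.11}$$

Taking $h=0$ and $b\to0$ in (B.4), with $k$ as in Lemma 3, gives $\|(X^TWX)^{-1}\|\lesssim1/(qR)$. The last claim of the lemma follows from (B.10) applied to $\alpha=WX(X^TWX)^{-1}b$.

*Step 3: the leverages.* Put $\tau=\mathrm{tr}\,H^{-1}$, $\tau'=\mathrm{tr}\,H^{-2}$, $t_i=g_i^TH_i^{-1}g_i$ and $t_i'=g_i^TH_i^{-2}g_i$. For a positive semidefinite matrix $A$ independent of $g_i$, Bernstein's inequality gives

$$|g_i^TAg_i-\mathrm{tr}\,A|\le\frac{\mathrm{tr}\,A}{\log n}+C\|A\|\log^2n$$

with probability $1-o(1/n)$. By interlacing, $0\le\mathrm{tr}\,H_i^{-m}-\mathrm{tr}\,H^{-m}\le\|H_i^{-1}\|^m$ for $m=1,2$. Since $\theta\log^2n=o(q)$, (B.9) yields

$$t_i=(1+o(1))\tau+o\left(\frac1w\right),\qquad t_i'=(1+o(1))\tau'+o\left(\frac\theta{qw^2}\right).\tag{B.12}$$

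The Sherman–Morrison formula gives $H^{-1}g_i=H_i^{-1}g_i/(1+w_it_i)$. The leverages are therefore

$$\ell_i=w_ig_i^TH^{-1}g_i=\frac{w_it_i}{1+w_it_i},\qquad\sum_i\ell_i=q-1.$$

For fixed $\eta\in(0,1)$, Lemma 1(c) shows that $\sum_i\ell_i(t)$ is above $q-1$ at $t=(1+\eta)/K_\theta$ and below it at $t=(1-\eta)/K_\theta$. Monotonicity and (B.12) force $t_i\sim\tau\sim1/(K_\theta w)$. The second part of Lemma 1(c) then gives

$$\sum_i\ell_i(1-\ell_i)\sim\frac q\theta,\qquad\sum_i\ell_i^2\sim q\left(1-\frac1\theta\right).$$

Since $(V_0)_{ii}=\ell_i/t_i$, we obtain $\mathrm{tr}\,V_0\sim K_\theta qw$. Next,

$$\tau=\sum_iw_i\|H^{-1}g_i\|^2=\sum_i\ell_i(1-\ell_i)\frac{t_i'}{t_i}.$$

Together with (B.12), this gives $t_i'\sim\tau'\sim\theta\tau^2/q$. Hence

$$\|U\|_F^2=\sum_i\ell_i^2\frac{t_i'}{t_i^2}\sim\theta-1.$$

Let $v_0=\omega\sqrt q\,Ue_1$, where $e_i$ denotes a coordinate vector. The law of $U^TU$ is invariant under orthogonal conjugation, so in $\|Ue_1\|^2$ we may replace $e_1$ by an independent uniform unit vector. The conditional mean is then $\|U\|_F^2/(q-1)$, and the conditional variance is at most $2\|U\|^2\|U\|_F^2/(q-1)^2$. By (B.11), $\|v_0\|^2\sim(\theta-1)\omega^2$.

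*Step 4: the column $z$.* By (B.6) and block inversion,

$$V=V_0-\frac{V_0zz^TV_0}{z^TV_0z},\qquad v=v_0+\frac{s_0-z^Tv_0}{z^TV_0z}V_0z.$$

Thus $0\preceq V\preceq V_0$ and $\mathrm{tr}\,V\ge\mathrm{tr}\,V_0-\|V_0\|$, which proves both claims about $V$.

Let $\mathcal E$ be a diagonal matrix of independent random signs. Replacing $G$ by $\mathcal EG$ preserves its law and sends $(V_0,v_0)$ to $(\mathcal EV_0\mathcal E,\mathcal Ev_0)$. Given $G$, the variable $z^T\mathcal EV_0\mathcal Ez$ has mean

$$\sum_iz_i^2\ell_i/t_i\ge cqw\log n,$$

because $\ell_i\ge c$ and $z_i^2\ge c\log n$ for $i\le q$. Its variance is at most $C\log^2n\,\mathrm{tr}\,V_0^2\le C\theta qw^2\log^2n$. Chebyshev's inequality gives $z^TV_0z\ge cqw\log n$. The same symmetry gives $z^Tv_0=O_p(\sqrt{\theta\log n})=o_p(\sqrt q)$. Therefore

$$\|v-v_0\|^2\le\frac{Cq\|V_0\|}{z^TV_0z}\le\frac{C\theta}{\log n}=o(\|v_0\|^2),$$

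where the last step uses (C3). □

**Proof of Theorem 1:** The first limit is in Lemma 3. Let $r$ be the residual vector of the oracle LASSO and put $\phi_i=e^{x_i^T\hat h}-1-x_i^T\hat h$. Eliminating $\hat h$ from $r=\xi-WX\hat h_{\mathcal A}-W\phi$ and $X^Tr=n\gamma s$ gives

$$r=VW^{-1}\xi+n\gamma v-V\phi.\tag{B.13}$$

Condition on the design. The variables $\xi_i/\sqrt{w_i}$ are independent, with mean zero, variance one and fourth cumulant $1/w_i$. Put $Y=W^{-1/2}V^2W^{-1/2}$. Since $VW^{-1}V=V$, we have $\mathrm{tr}\,Y=\mathrm{tr}\,V$ and $\|Y\|=\|V\|$. By Lemma 4 and (B.1),

$$Y_{ii}/w_i=\left\|e_i-WX(X^TWX)^{-1}x_{i,\mathcal A}\right\|^2\lesssim1.$$

Thus $\|VW^{-1}\xi\|^2$ has mean $\mathrm{tr}\,V$ and variance

$$2\,\mathrm{tr}\,Y^2+\sum_iY_{ii}^2/w_i\le\left(2\|V\|+R^{o(1)}\right)\mathrm{tr}\,V=o\{(\mathrm{tr}\,V)^2\}.$$

The cross term $v^TVW^{-1}\xi$ has mean zero and variance $v^TVv=o(\|v\|^2\,\mathrm{tr}\,V)$. Hence

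$$\|VW^{-1}\xi+n\gamma v\|^2\sim K_\theta qw_q+(\theta-1)\omega^2n^2\gamma^2\gtrsim qR^2\rho^2.$$

Lemma 3 gives $\|\phi\|_\infty\lesssim\rho^2$. Splitting $\phi$ at index $q$ and using $V\preceq W$, we obtain

$$\|V\phi\|\le\|V\|\sqrt q\,\|\phi\|_\infty+\|V\|^{1/2}\Big(\sum_{i>q}w_i\Big)^{1/2}\|\phi\|_\infty\lesssim\sqrt q\,R\rho^2.$$

This term is negligible in (B.13) because $\rho\le2R^{-\epsilon}$. By (B.1), $y_{(q)}\sim w_q$. Therefore $\Xi\|r\|/n\sim\lambda_*$.

As in Wainwright (2009), we now condition on $(X,y)$. The vector $S_{\mathcal A^c}(\hat\beta^{oL,\gamma})$ has the conditional law of

$$\gamma\Sigma_{\mathcal A^c\mathcal A}\Sigma_{\mathcal A}^{-1}s+\frac{\|r\|}n\tilde x.$$

The first term has maximum norm at most $M\gamma=o(\lambda_*)$. Gaussian concentration gives $\|\tilde x\|_\infty=\Xi+O_p(1)$. This proves the second limit.

In case (i), the penalty is linear with slope $\gamma$ near every nonzero coordinate of the oracle LASSO. For small $b$, concavity of $L$ gives

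$$Q_{\lambda,\gamma}(\hat\beta^{oL,\gamma}+b)-Q_{\lambda,\gamma}(\hat\beta^{oL,\gamma})\le\sum_{j\in\mathcal A^c}\left\{|S_j(\hat\beta^{oL,\gamma})||b_j|-J(|b_j|)\right\}\le0.$$

In case (ii), either $|S_j|>\lambda$ for some $j\in\mathcal A^c$, or the smallest nonzero coordinate has $J'>\gamma=|S_j|$. Either possibility contradicts stationarity. □

**Proof of Corollary 1:** By Theorem 1, stationarity requires $\lambda\ge\lambda_*/2$ and $a(\lambda-\gamma)\le2m^*$. Since $\gamma=o(\lambda_*)$, the first inequality gives

$$\lambda-\gamma\gtrsim\sqrt{qR}/n=q^{-1/2}R^{(1-1/\theta)/2}.$$

But $m^*\le B\sqrt{M/q}\lesssim q^{-1/2}$. As $\theta\ge1+\epsilon$, the second inequality fails for all $a\ge1$. □

**Proof of Theorem 2:** Take $k$ from (C5), and put

$$\chi=4\frac\lambda\gamma\sqrt q+2\sqrt k\,R_k^{-\epsilon/2},\qquad\rho_1=\frac{n\lambda}{\sqrt k\,R_k}\le R_k^{-\epsilon}.$$

Then $\chi^2\log p=o(k)$, so Lemma 2 applies.

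*Step 1: localization.* Let $\beta$ be any stationary point or the oracle LASSO, and put $h=\beta-\beta^*$. In both cases,

$$-h^TS(\beta)\le\lambda\|h_{\mathcal A}\|_1-\gamma\|h_{\mathcal A^c}\|_1\le2\lambda\sqrt q\,\|h\|-\gamma\|h\|_1.$$

By (B.5) and the lower bound on $n\gamma$ in (C5),

$$D_0(0,h)+\frac{n\gamma}2\|h\|_1\le R^{o(1)}k+2n\lambda\sqrt q\,\|h\|.\tag{B.14}$$

Suppose $\|h\|\ge\rho_1$. Then (C5) gives

$$k\le k\|h\|/\rho_1\le n\gamma\sqrt k\,R_k^{-2\epsilon}\|h\|,$$

so the right side of (B.14) is at most $n\gamma\chi\|h\|/2$. Thus $h\in\mathcal C$, and (B.4) gives

$$kR_k\min(\|h\|,1)\lesssim n\gamma\chi\le n\lambda\sqrt k.$$

Since $\rho_1\le R_k^{-\epsilon}$, we conclude that $\|h\|\lesssim\rho_1$ in all cases.

*Step 2: comparison.* Let $\beta$ be stationary and put $b=\beta-\hat\beta^{oL,\gamma}$, so that $\|b\|\lesssim\rho_1$. By Lemma 3 and (C5), the oracle LASSO satisfies the stationarity equations on $\mathcal A$. Convexity of $J(|t|)+t^2/(2a)$ therefore gives

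$$b_j\{S_j(\hat\beta^{oL,\gamma})-S_j(\beta)\}\le b_j^2/a,\qquad j\in\mathcal A.$$

For $j\in\mathcal A^c$ we have $b_jS_j(\beta)\ge\lambda|b_j|-b_j^2/a$. Hence

$$0\le\frac{D_0(\hat h,b)}n\le b^T\{S(\hat\beta^{oL,\gamma})-S(\beta)\}\le\frac{\|b\|^2}a-\left\{\lambda-\|S_{\mathcal A^c}(\hat\beta^{oL,\gamma})\|_\infty\right\}\|b_{\mathcal A^c}\|_1.\tag{B.15}$$

In case (i), Theorem 1 shows that the last expression in braces is at least $\delta\lambda/4$. Therefore

$$\|b_{\mathcal A^c}\|_1\lesssim\frac{\rho_1}{a\lambda}\|b\|\le\sqrt k\,R_k^{-\epsilon}\|b\|,$$

and $b\in\mathcal C$. Now (B.4), (B.15) and (C5) give

$$kR_k\|b\|^2\lesssim\frac na\|b\|^2\le kR_k^{1-\epsilon}\|b\|^2,\tag{B.16}$$

which forces $b=0$. A global maximizer exists because $L$ is bounded above and $J(t)\ge\gamma t$ with $\gamma>0$. It is stationary, so it is the oracle LASSO.

In case (ii), suppose that a stationary point is supported on $\mathcal A$. Then $b_{\mathcal A^c}=0$, so $b\in\mathcal C$ and (B.16) again gives $b=0$. This contradicts Theorem 1(ii). □

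**Proof of Corollary 2:** Take $k=\lceil\theta q\log^3p\rceil$. Since $\kappa^2=O(\theta\log p)$, we have $\kappa^2q\log p=o(k)$, and both $\kappa$ and $k/q$ are $R^{o(1)}$. The bound on $\theta$ gives $\log(n/k)\ge(1/2-o(1))\log(n/q)$, so $R^{0.7}\le R_k\le R$. Moreover,

$$n\lambda=\sqrt q\,R^{0.6+o(1)},\qquad a\ge\frac n{qR^{0.6+o(1)}},\qquad a(\lambda-\gamma)\le\frac{m^*}2.$$

Thus (C4) and (C5) hold with $\epsilon$ replaced by $\min(\epsilon/3,0.05)$. Finally, $n^2\gamma^2=qR^{1.2}$ dominates $qy_{(q)}=qR^{1+o(1)}$, so $\lambda_*\sim\kappa_*\gamma$. Apply Theorem 2 with $\delta/2$. □
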